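\documentclass{article}
\usepackage[round]{natbib}
\usepackage[margin=22mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\fs}{f_{\mathrm{struct}}}

\title{Reducing Deep Instrumental Variable Regression to\\ Single-Level Optimization with Synthetic Treatments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Instrumental variable (IV) regression with learned features is a nested problem: the loss of a candidate structural function is known only after a second network has been trained to predict it from the instrument. Existing guarantees for recovering the structural function in a general nonconvex class assume either that this bilevel problem, or a related game, can be solved, or that the conditional law of the treatment can be modelled. We show that neither assumption is needed if single-level problems can be solved globally. Our method alternates a stage 1 regression with a stage 2 minimization, and links them through \emph{synthetic treatments}, found by optimizing over the inputs of the networks fitted so far. Suppose that outcomes are bounded, that treatments have $d$ bits, and that the treatment and instrument classes $\F,\G$ are bounded, finite and well specified. After $T$ alternations, the expected squared $L_2$ error is $O\big(\tau^2(\log(|\F||\G|)/n+d/T)\big)$, where $n$ is the sample size and $\tau$ is the ill-posedness on $\F$. The first term is the known rate for an exact solution of the nested problem. We prove that the second is optimal in the worst case among methods that access $\G$ only by minimization. We also prove that black-box methods without a search over inputs need exponential effort. The upper bound extends to bounded conditional moment restrictions, including Bellman residual minimization without double sampling.
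\end{abstract}

\section{Introduction}

The theory of supervised learning with neural networks usually takes one computational step for granted: an explicit training loss can be minimized. Once this is accepted, statistical guarantees follow for any architecture. Causal questions appear to demand more. If an unobserved variable influences both a \emph{treatment} and an \emph{outcome}, as the severity of an illness influences both dose and recovery, then minimizing prediction error does not give the effect of the treatment.

\emph{Instrumental variable} (IV) regression removes this bias by means of a variable that shifts the treatment and is unrelated to the confounder. It seeks the \emph{structural function} whose residual cannot be predicted from the instrument. With fixed features this takes two least squares regressions \citep{Newey2003,Singh2019}. With learned features, each candidate function poses its own prediction problem, so one training problem sits inside another.

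One approach accepts this nesting. Deep feature IV regression (DFIV) alternates between a treatment network and an instrument network \citep{Xu2021}. Its consistency theorem assumes that the nested problem is solved, and its authors point out that their algorithm need not solve it. The optimal rates of \citet{Kim2025} also concern the global optimum. Convergence is known to stationary points \citep{Petrulionyte2024}, and globally for mean-field two-layer networks \citep{Chen2025}, which form a convex set of functions.

A second approach writes the problem as a zero-sum game \citep{Bennett2019,Dikkala2020}. Algorithms that solve such games with learning oracles return an average of their iterates. For a nonconvex class, this average can satisfy the moment restriction and still be far from the structural function, because identification within the class says nothing about its convex hull.

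A third approach estimates the conditional law of the treatment and then minimizes a single loss \citep{Hartford2017}. \citet{Li2024} obtain guarantees in this way without a minimax oracle, but they need a class of densities that models the true one. For treatments such as images, this is the requirement that DFIV was designed to avoid.

In this paper, we show that the statistical assumptions of DFIV already allow a reduction to single-level optimization. Our method, \emph{SynIV}, converts the predictions of stage 1 into synthetic treatments. These give an explicit stage 2 loss that lies below the nested objective for \emph{every} candidate, however poor the synthetic treatments are. If its minimizer is wrong, stage 1 exposes an error in the synthetic treatments. An entropy argument shows that this cannot happen often. For bounded finite classes, such as clipped networks stored in finite precision, and given global solvers for the single-level problems, we obtain the following.
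\begin{itemize}
\item SynIV returns a member of the class, and attains the known statistical rate of the nested estimator with polynomially many single-level minimizations (Theorem~\ref{thm:main} and Corollary~\ref{cor:iv}). It needs no convexity and no density model, and it allows any finite ill-posedness $\tau$.
\item If treatments and networks have $O(d)$ bits and both stages are well specified, $O(\tau^2d/\epsilon^2)$ stage 1 regressions give squared error $\epsilon^2$. In a black-box model, this number is optimal up to a constant as long as it is below $2^d/8$ (Theorem~\ref{thm:rounds}).
\item The search over treatments is essential. Without it, a black-box method needs $2^{\Omega(d)}$ operations in the worst case, even if it can train any number of networks jointly (Theorem~\ref{thm:nosynth}).
\end{itemize}
To our knowledge, this is the first reduction of its kind that recovers the structural function for general nonconvex classes. It is a statement about oracle complexity, and does not make network training a polynomial-time problem.

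The ingredients have earlier sources. Our stage 2 loss is the variational form of the squared conditional moment \citep{Antos2008,Dikkala2020}. With an estimated operator as test function, it has the form of the debiased loss of \citet{Ghassami2025}, whose guarantees depend on the accuracy of that estimate. The synthesis step is an exponentiated gradient update \citep{Kivinen1997}. Similar entropy arguments are used for regularity lemmas, synthetic data and multicalibration \citep{Trevisan2009,Hardt2012,Hebert2018}. What is new is the combination: because the loss is a global lower bound, the synthetic law has to be accurate only along the iterates, and stage 1 regressions suffice to make it so.

Section~\ref{sec:prelim} sets up the problem, and Section~\ref{sec:algo} presents the algorithm and its guarantee. Section~\ref{sec:results} treats IV regression, lower bounds and reinforcement learning. The remaining proofs are in the appendices.

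\section{Preliminaries}\label{sec:prelim}

\subsection{Problem Setting of Instrumental Variable Regression}

Let $X\in\X$ be the treatment, $Y\in[0,1]$ the outcome and $Z\in\Z$ the instrument, with
\[
Y=\fs(X)+\varepsilon,\qquad \E[\varepsilon\mid Z]=0 .
\]
Write $(\cT f)(z)=\E[f(X)\mid Z=z]$. The norm $\|\cdot\|$ is the $L_2$ norm under the law of the argument, and $C,c$ denote positive universal constants. We have a class $\F$ of treatment networks $\X\to[0,1]$ and a class $\G$ of instrument networks $\Z\to[0,1]$.

\begin{assum}\label{ass:iv}
The classes $\F$ and $\G$ are finite, and there are $\zeta\ge0$ and $\tau<\infty$ such that:
\begin{enumerate}
\item $\min_{f\in\F}\|\cT(f-\fs)\|\le\zeta$;
\item $\min_{g\in\G}\|\cT f-g\|\le\zeta$ for every $f\in\F$;
\item $\|f-\fs\|\le\tau\|\cT(f-\fs)\|$ for every $f\in\F$.
\end{enumerate}
\end{assum}

For $\zeta=0$, the three conditions are the two realizability conditions and the measure of ill-posedness of \citet{Xu2021}, stated for scalar outputs. If the weights of a network occupy $p$ bits, then $\log|\F|\le p$. Infinite classes can be replaced by finite sup-norm nets, whose radius is absorbed in $\zeta$.

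\subsection{Two Stage Regression with Learned Features}

It is no harder to treat a general conditional moment restriction. Let $(W,Z)\sim P$ on $\W\times\Z$, and let each $f\in\F$ have a residual $\rho_f:\W\times\Z\to[-1,1]$. Define
\begin{equation}\label{eq:L}
a_f(z)=\E[\rho_f(W,Z)\mid Z=z],\qquad \cL(f)=\|a_f\|^2 .
\end{equation}
For IV regression we may take $W=(X,Y)$ and $\rho_f=y-f(x)$, so that $\cL(f)=\|\cT(f-\fs)\|^2$.

Stage 1 estimates $a_f$ by regression, and stage 2 minimizes $\cL$ over $\F$. We allow any regression method in stage 1.

\begin{assum}\label{ass:reg}
Given $f\in\F$, stage 1 returns a function $\hat a_f$ on $\Z$. It uses data independent of the stage 2 data, and $\E\max_{f\in\F}\|\hat a_f-a_f\|^2\le\epsilon_1^2$.
\end{assum}

Least squares over a finite class satisfies this assumption (Lemma~\ref{lem:ls}). The difficulty is computational: every evaluation of $f\mapsto\|\hat a_f\|^2$ requires a training run. We call a minimization \emph{single-level} if its objective is an explicit expression, computed from forward passes of networks at polynomially many points with no inner optimization.

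\section{SynIV Algorithm}\label{sec:algo}

SynIV maintains a kernel $\nu(\cdot\mid z)$ on $\W$, from which it draws synthetic observations. It starts from an arbitrary kernel $\nu_1$, for example the uniform law on a finite set. When $z$ is clear from the context, we write $\nu[f]=\int\rho_f(w,z)\,\nu(dw\mid z)$. We first describe the method with exact expectations.

\paragraph{Stage 2 Regression}
For any kernel $\nu$, conditioning on $Z$ gives
\begin{equation}\label{eq:minorant}
\cL_\nu(f):=\E\big[2\rho_f(W,Z)\,\nu[f]-\nu[f]^2\big]=\cL(f)-\|a_f-\nu[f]\|^2 .
\end{equation}
The middle expression pairs a real observation with synthetic ones and contains no regression. The right side shows that $\cL_\nu\le\cL$ on all of $\F$. In round $t$, stage 2 chooses $f_t\in\arg\min_{f\in\F}\cL_{\nu_t}(f)$.

\paragraph{Stage 1 Regression and Synthesis}
Stage 1 computes $a_{f_t}$ for this one function. We then tilt the kernel towards agreement with it:
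\begin{equation}\label{eq:tilt}
\nu_{t+1}(dw\mid z)\propto\exp\big(e_t(z)\rho_{f_t}(w,z)\big)\,\nu_t(dw\mid z),\qquad e_t=a_{f_t}-\nu_t[f_t].
\end{equation}

For a kernel $\bar P$ from $\Z$ to $\W$, define
\[
D(\bar P)=\E\,\KL\big(\bar P(\cdot\mid Z)\,\big\|\,\nu_1(\cdot\mid Z)\big),\qquad
A(\bar P)=\sup_{f\in\F}\|\bar P[f]-a_f\|^2 .
\]
The true conditional law, also denoted by $P$, has $A(P)=0$. If $\nu_1$ is uniform on a finite $\W$, then $D(P)\le\log|\W|$. If $\nu_1$ is the marginal law of $W$, then $D(P)$ is the mutual information between $W$ and $Z$.

\begin{prop}\label{prop:pop}
For any class $\F$ on which the stage 2 minima are attained, the iteration above satisfies
\[
\frac1T\sum_{t=1}^T\cL(f_t)\le\inf_{f\in\F}\cL(f)+\frac{2D(P)}{T}.
\]
\end{prop}

\begin{proof}
By \eqref{eq:minorant}, $\cL(f_t)-\|e_t\|^2=\cL_{\nu_t}(f_t)\le\inf_\F\cL$. Assume $D(P)<\infty$. For almost every $z$, Hoeffding's lemma gives
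\[
\KL(P\|\nu_{t+1})-\KL(P\|\nu_t)
=-e_ta_{f_t}+\log\!\int\!\exp(e_t\rho_{f_t})\,d\nu_t
\le-e_ta_{f_t}+e_t\nu_t[f_t]+\frac{e_t^2}{2}=-\frac{e_t^2}{2}.
\]
Summing over $t$ and averaging over $z$ gives $\sum_t\|e_t\|^2\le2D(P)$.
\end{proof}

The proof does not require $\nu_t$ to approach the true conditional law, or even to predict $a_f$ well for most $f$.

\paragraph{Finite Samples}
With data, the kernel is needed only at observed instruments, and it is represented by samples. Given $z$ and the pairs $(f_s,\hat a_{f_s})_{s<t}$, the routine $\mathrm{Synth}(z,t)$ starts from $\nu_1(\cdot\mid z)$ and does the following for $s=1,\dots,t$, with fresh randomness in every call.
\begin{enumerate}
\item Draw $n$ independent points from $\nu_s$, and let $\hat\nu_s$ be their empirical law.
\item If $s<t$, set $e_s=\hat a_{f_s}(z)-\hat\nu_s[f_s]$ and $\nu_{s+1}(dw)\propto\exp\big(\tfrac12e_s\rho_{f_s}(w,z)\big)\nu_s(dw)$.
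\end{enumerate}
It returns $\hat\nu_1,\dots,\hat\nu_t$. An observation $(w_i,z_i)$ with a synthetic law $\mu_i$ has the loss
\begin{equation}\label{eq:loss}
\ell_i(f)=2\rho_f(w_i,z_i)\,\mu_i[f]-\mu_i[f]^2 .
\end{equation}

Our first algorithm uses plain empirical risk minimization on a new batch in each round.

\begin{algo}[SynIV with fresh batches]\label{alg:batch}
For $t=1,\dots,T$:
\begin{enumerate}
\item Take $n$ new observations $(w_i,z_i)$. Let $\mu_i$ be the law $\hat\nu_t$ returned by $\mathrm{Synth}(z_i,t)$.
\item \emph{Stage 2.} Choose $f_t\in\arg\min_{f\in\F}\sum_{i=1}^n\ell_i(f)$.
\item \emph{Stage 1.} Compute $\hat a_{f_t}$.
\end{enumerate}
Return $\hat f=f_t$ for a uniformly random $t\le T$.
\end{algo}

This uses $nT$ stage 2 observations. Randomizing stage 2 reduces the number to $n$.

\begin{algo}[SynIV with one sample]\label{alg:one}
Let $T=nK$ for an integer $K\ge1$, let $\lambda=1/36$, and let $\mathcal I_i=\{(i-1)K+1,\dots,iK\}$. For $i=1,\dots,n$:
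\begin{enumerate}
\item \emph{Stage 2.} For $t\in\mathcal I_i$, draw $f_t$ independently from $\pi_i(f)\propto\exp\big(-\lambda\sum_{j<i}\ell_j(f)\big)$.
\item \emph{Stage 1.} Compute $\hat a_{f_t}$ for $t\in\mathcal I_i$.
\item Take one new observation $(w_i,z_i)$. Run $\mathrm{Synth}(z_i,iK)$ and set $\mu_i=K^{-1}\sum_{t\in\mathcal I_i}\hat\nu_t$.
\end{enumerate}
Return $\hat f=f_t$ for a uniformly random $t\le T$.
\end{algo}

\paragraph{Computational Complexity and Convergence}
The two algorithms share the following guarantee, proved in Appendix~\ref{app:conv}.

\begin{thm}\label{thm:main}
Let $\F$ be finite, let $|\rho_f|\le1$, let the observations be i.i.d., and let Assumption~\ref{ass:reg} hold. For every kernel $\bar P$, the output $\hat f\in\F$ of either algorithm satisfies
\[
\E\,\cL(\hat f)\le2\min_{f\in\F}\cL(f)+\frac{72\log|\F|+12}{n}+30\,\epsilon_1^2+24\Big(\frac{D(\bar P)}{T}+A(\bar P)\Big).
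\]
\end{thm}

The kernel $\bar P$ appears only in the analysis. The size of $\W$ enters only through $D(\bar P)/T$, so in Algorithm~\ref{alg:one} it costs computation and no additional data. If $\nu_1$ is a density estimate from independent data, as in DeepIV, its Kullback--Leibler error is divided by $T$.

The draws of networks and synthetic points come from Gibbs distributions with explicit energies. Each can be replaced by one minimization. The next result combines the Gumbel perturbation \citep{Papandreou2011} with limited independence, following the argument of \citet{Indyk2001}. We assume exact real arithmetic and give a proof in Appendix~\ref{app:sample}.

\begin{prop}\label{prop:sample}
Let $\mathcal S$ be a finite set of integers, $H:\mathcal S\to\mathbb R$ and $k\ge2$. Let $c_0,\dots,c_{k-1}$ be independent and uniform on $[0,1)$, and let $U(s)$ be the fractional part of $\sum_{j<k}c_js^j$. Then the minimizer of $H(s)+\log\log(1/U(s))$ has a law within total variation distance $3e^{-k/8}$ of $p(s)\propto e^{-H(s)}$.
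\end{prop}

Suppose that $\nu_1$ is uniform on a finite set, and read bit strings as integers. Either algorithm makes at most $2n^2T^2$ Gibbs draws. Since $0\le\cL\le1$, replacing all of them with $k=\lceil8\log(6n^3T^2)\rceil$ adds at most $1/n$ to the bound of Theorem~\ref{thm:main}. Algorithm~\ref{alg:one} then consists of $T$ regressions, $T$ single-level minimizations over $\F$, and at most $n^2T$ single-level minimizations over $w$. Apart from the perturbation, the objective in $w$ is a weighted sum of the residuals of networks already fitted.

\section{Applications and Lower Bounds}\label{sec:results}

\subsection{Recovering the Structural Function}

We use the design of \citet{Xu2021}, in which $X$ and $Y$ need not be observed together. We have $2n$ independent pairs $(X,Z)$ and, independently, $n'$ pairs $(Y,Z)$.

Let $\hat r\in\G$ be the least squares fit of $Y$ on $Z$. Take $W=X$ and $\rho_f(x,z)=\hat r(z)-f(x)$. Let $\hat a_f=\hat r-\hat g_f$, where $\hat g_f\in\G$ is the least squares fit of $f(X)$ on $Z$ over the first $n$ pairs. Run Algorithm~\ref{alg:one} on the other $n$ pairs.

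\begin{cor}\label{cor:iv}
Let Assumption~\ref{ass:iv} hold, let $\X$ be finite, and let $\nu_1$ be uniform. Using $T+1$ least squares fits over $\G$, $T$ single-level minimizations over $\F$, and at most $n^2T$ single-level minimizations over $\X$, SynIV returns $\hat f\in\F$ with
\[
\E\|\hat f-\fs\|^2\le C\tau^2\Big(\zeta^2+\frac{\log(2|\F||\G|)}{n}+\frac{\log|\G|}{n'}+\frac{\log|\X|}{T}\Big).
\]
\end{cor}

Nothing is assumed about the law of $X$ given $Z$ beyond Assumption~\ref{ass:iv}. For $n'=n$ and $T\ge n\log|\X|$, the bound has the same order as the fast rates known for exact solutions of the minimax problem \citep{ChenJiang2019,Dikkala2020}.

Continuous treatments are handled by the choice of $\bar P$. Suppose that $\X=[0,1]^{d_X}$ and that each $f\in\F$ is $L$-Lipschitz in the sup-norm. Let $\nu_1$ be uniform on a grid of mesh $h$, and let $\bar P$ be the conditional law of $X$ rounded to the grid. The last term of Corollary~\ref{cor:iv} then becomes $d_X\log(1+1/h)/T+L^2h^2$.

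If the instrument changes the law of $W$ by a bounded factor, synthesis can be done by reweighting observed points.

\begin{cor}\label{cor:pool}
In Theorem~\ref{thm:main}, suppose that $P(dw\mid z)\le\beta P(dw)$ for all $z$. Let $\nu_1$ be uniform on an independent pool of $M$ i.i.d.\ copies of $W$. After averaging over the pool, the bound holds with $D(\bar P)/T+A(\bar P)$ replaced by
\[
\frac{\log M}{T}+\frac{4\beta\log(2e|\F|)}{M}.
\]
\end{cor}

In this case Algorithm~\ref{alg:batch} needs only regression, unperturbed empirical risk minimization, and a softmax over the pool.

\subsection{Optimality of the Reduction}

Call an IV problem \emph{$(d,\tau)$-regular} if Assumption~\ref{ass:iv} holds with $\zeta=0$, $|\F|,|\G|\le2^d$ and $|\X|\le2^{3d}$. On such problems, Corollary~\ref{cor:iv} with $n=n'=T$ gives error $O(\tau^2d/T)$.

To show that this cannot be improved, consider methods that know $\F$, have unlimited computation, and access $\G$ only through the following oracle. The method submits an integer $k$ and an arbitrary objective on $k$-tuples of functions. It receives a minimizer in $\G^k$, at cost $k$. The objective may depend on all the data and may include a minimization over $\F$, so joint training is covered. Ties may be broken by any rule.

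\begin{thm}\label{thm:rounds}
Let $d\le T\le2^d/8$ and $\tau^2\ge2$. For every sample size and every randomized method of total cost at most $T$, there is a $(d,\tau)$-regular problem on which
\[
\E\|\hat f-\fs\|^2\ge c\min\{1,\tau^2d/T\}.
\]
This holds even if $(X,Y,Z)$ is observed jointly and $\hat f$ need not lie in $\F$.
\end{thm}

Next we remove the search over treatments. A \emph{fitting method} accesses both classes as black boxes. It may submit lists of treatments and instruments, together with any objective that depends on the indices of several members of $\F$ and $\G$ and on their values on these lists. It receives the indices of a minimizer, and may evaluate returned functions at points of its choice. Its prediction $\hat f(x)$ is any function of $x$ and of the values at $x$ of the returned members of $\F$. Its \emph{effort} is the total number of observations, listed or evaluated points, and returned functions. This covers alternation, joint training and ensembles.

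\begin{thm}\label{thm:nosynth}
For every randomized fitting method with effort at most $2^{d/2}/4$, there is a $(d,\sqrt2)$-regular problem on which $\E\|\hat f-\fs\|^2\ge1/8$.
\end{thm}

Apart from its draws of synthetic treatments, Algorithm~\ref{alg:batch} is a fitting method. This one operation therefore separates exponential from polynomial complexity. Both theorems are proved in Appendix~\ref{app:lower} by hiding an index, in the manner of the oracle lower bounds of \citet{Hazan2016}.

\subsection{Off-Policy Evaluation and Non-Additive Models}

Consider $2n$ i.i.d.\ transitions $(s,a,r,s')$, with finite state space $\mathcal S$, rewards in $[0,1]$ and discount $\gamma<1$. Let $\F$ and $\G$ be finite classes of functions of $(s,a)$ with values in $[0,1/(1-\gamma)]$. Put $V_Q(s')=\E_{a'\sim\pi(\cdot|s')}Q(s',a')$ to evaluate a policy $\pi$, or $V_Q(s')=\max_{a'}Q(s',a')$ for control. The Bellman operator is $(\cB Q)(s,a)=\E[r+\gamma V_Q(s')\mid s,a]$.

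\begin{cor}\label{cor:rl}
Suppose that $\min_{g\in\G}\|\cB Q-g\|\le\zeta$ for every $Q\in\F$. Then Algorithm~\ref{alg:one}, implemented by single-level minimizations, returns $\hat Q\in\F$ with
\[
\E\|\hat Q-\cB\hat Q\|^2\le2\min_{Q\in\F}\|Q-\cB Q\|^2+C\zeta^2+\frac{C}{(1-\gamma)^2}\Big(\frac{\log(2|\F||\G|)}{n}+\frac{\log(2|\mathcal S|)}{T}\Big).
\]
\end{cor}

This is the type of guarantee known for the minimax estimator of \citet{Antos2008} and \citet{ChenJiang2019}. Synthetic next states replace the second sample required by the residual gradient method \citep{Baird1995}. The class $\F$ need not be closed under $\cB$, as standard analyses of fitted $Q$-iteration assume, since $\G$ can be larger than $\F$.

Theorem~\ref{thm:main} does not require $\rho_f$ to be linear in $f$. With joint observations of $(X,Y,Z)$, it therefore also covers non-additive models, which \citet{Xu2021} proposed as future work. For instance, the residual $\rho_f=\mathbf 1\{y\le f(x)\}-\alpha$ gives IV quantile regression at level $\alpha$.

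\section{Conclusion}

For bounded finite-precision networks and treatments, IV regression with learned features reduces to polynomially many single-level minimizations under the statistical assumptions of DFIV. The reduction keeps the known statistical rate and returns a single network. Its number of alternations is optimal in the worst case among black-box methods.

The results assume global solutions of nonconvex single-level problems. The perturbation in Proposition~\ref{prop:sample} is not smooth, so an implementation would more likely use Langevin sampling or the pool of Corollary~\ref{cor:pool}. We have not tested the method empirically. We have also made no attempt to minimize the number of searches over inputs, and it would be useful to know whether they can be amortized by a trained generator.

\appendix

\section{Convergence of SynIV}\label{app:conv}

We bound the errors of stage 1 (Lemma~\ref{lem:ls}), synthesis (Lemma~\ref{lem:synth}) and stage 2 (Lemma~\ref{lem:loss}), and then combine them. We use two elementary facts. First, $e^x\le1+x+x^2$ for $|x|\le1$. Second, by Jensen's inequality, for $s>0$,
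\begin{equation}\label{eq:max}
\E e^{sV_j}\le1\ \text{ for } j=1,\dots,N\quad\Longrightarrow\quad\E\max_jV_j\le\frac{\log N}{s}.
\end{equation}

\subsection{Errors of regression and synthesis}

The first lemma is standard.

\begin{lem}\label{lem:ls}
For each $f$ in a finite set $\F$, let $Y_f\in[-1,1]$ be a function of one observation, and let $r_f(Z)=\E[Y_f\mid Z]$. Let $\G$ be a finite class of functions $\Z\to[-1,1]$ with $\min_{g\in\G}\|g-r_f\|\le\zeta$ for all $f$. The least squares fits $\hat g_f\in\G$ from $n$ i.i.d.\ observations satisfy
\[
\E\max_{f\in\F}\|\hat g_f-r_f\|^2\le3\zeta^2+\frac{128\log(|\F||\G|)}{n}.
\]
\end{lem}

\begin{proof}
Let $U=(Y_f-g(Z))^2-(Y_f-r_f(Z))^2$, with sample mean $\bar U(f,g)$, and let $v(f,g)=\|g-r_f\|^2$. Then $|U|\le4$, $\E U=v$ and $\E U^2\le16v$. With $s=1/32$ we get $\E e^{-sU}\le e^{-sv/2}$ and $\E e^{sU}\le e^{3sv/2}$. By \eqref{eq:max}, each of
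\[
M_1=\max_{f,g}\big(\tfrac12v-\bar U\big),\qquad M_2=\max_{f,g}\big(\bar U-\tfrac32v\big)
\]
has mean at most $32\log(|\F||\G|)/n$. If $g_f\in\G$ is closest to $r_f$, then
\[
\tfrac12v(f,\hat g_f)\le\bar U(f,\hat g_f)+M_1\le\bar U(f,g_f)+M_1\le\tfrac32\zeta^2+M_1+M_2 .
\]
Take the maximum over $f$ and then expectations.
\end{proof}

To measure the quality of synthesis, we use a run that the algorithms do not perform. After $f_1,\dots,f_T$ have been produced, draw an independent copy $Z'$ of $Z$ and run $\mathrm{Synth}(Z',T)$, obtaining $\hat\nu'_1,\dots,\hat\nu'_T$. Define
\[
R_t=\E\big(a_{f_t}(Z')-\hat\nu'_t[f_t]\big)^2 .
\]

\begin{lem}\label{lem:synth}
Under Assumption~\ref{ass:reg}, for every kernel $\bar P$,
\[
\frac1T\sum_{t=1}^TR_t\le10\epsilon_1^2+\frac{8D(\bar P)}{T}+8A(\bar P)+\frac4n .
\]
\end{lem}

\begin{proof}
Assume $D(\bar P)<\infty$. Condition on the whole run of the algorithm, including stage 1, and on $Z'=z$. Let $\nu'_t$ be the laws in the extra run, and define $e_T$ and $\nu'_{T+1}$ by the same rule as in earlier steps. Write
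\[
a_t=a_{f_t}(z),\quad \hat a_t=\hat a_{f_t}(z),\quad q_t=\bar P[f_t],\quad b_t=\hat\nu'_t[f_t],\quad \bar b_t=\nu'_t[f_t].
\]
Then $e_t=\hat a_t-b_t$ and $q_t-\bar b_t=e_t+\Delta_t$, where $\Delta_t=(q_t-\hat a_t)+(b_t-\bar b_t)$.

Hoeffding's lemma holds for every value of $e_t$. Hence, for every realization,
\begin{align*}
\KL(\bar P\|\nu'_{t+1})-\KL(\bar P\|\nu'_t)
&=-\frac{e_tq_t}{2}+\log\!\int\!\exp\Big(\frac{e_t\rho_{f_t}}{2}\Big)d\nu'_t\\
&\le-\frac{e_t(e_t+\Delta_t)}{2}+\frac{e_t^2}{8}
\le-\frac{e_t^2}{4}+\frac{\Delta_t^2}{2},
\end{align*}
where the last step uses $|e_t\Delta_t|/2\le e_t^2/8+\Delta_t^2/2$. Summing gives
\[
\sum_te_t^2\le4\,\KL\big(\bar P(\cdot\mid z)\,\|\,\nu_1(\cdot\mid z)\big)+2\sum_t\Delta_t^2 .
\]
Given the earlier draws of the extra run, $b_t-\bar b_t$ has mean zero and variance at most $1/n$. So the conditional mean of $\Delta_t^2$ is at most $2(q_t-a_t)^2+2(a_t-\hat a_t)^2+1/n$. Since $Z'$ is independent of the algorithm, removing the conditioning yields
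\[
\frac1T\sum_t\E e_t^2\le\frac{4D(\bar P)}{T}+4A(\bar P)+4\epsilon_1^2+\frac2n .
\]
The claim follows from $(a_t-b_t)^2\le2(a_t-\hat a_t)^2+2e_t^2$.
\end{proof}

\begin{lem}\label{lem:loss}
Let $\rho\in[-1,1]$ be random with mean $a$, let $b\in[-1,1]$ be fixed, and put $\ell=2\rho b-b^2$ and $\lambda=1/36$. Then
\[
e^{-\lambda\ell}\le1-\lambda(\ell-\lambda\ell^2),\qquad \E\ell\le a^2,\qquad \E[\ell-\lambda\ell^2]\ge\tfrac12a^2-\tfrac32(a-b)^2 .
\]
\end{lem}

\begin{proof}
We have $|\ell|\le3|b|\le3$, which gives the first inequality. The other two follow from $\E\ell=a^2-(a-b)^2$ and $\lambda\ell^2\le b^2/4\le a^2/2+(a-b)^2/2$.
\end{proof}

\subsection{Convergence proof of SynIV}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $f^\circ$ minimize $\cL$ on $\F$. By Lemma~\ref{lem:synth}, it suffices to prove
\begin{equation}\label{eq:goal}
\frac1T\sum_{t=1}^T\E\cL(f_t)\le2\cL(f^\circ)+\frac{72\log|\F|}{n}+\frac3T\sum_{t=1}^TR_t .
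\end{equation}
In both algorithms, $\mu_i$ is computed without using $w_i$. Given $z_i$, $\mu_i$ and everything computed before that observation was taken, $w_i$ has law $P(\cdot\mid z_i)$. Lemma~\ref{lem:loss} therefore applies conditionally to $\ell_i(f)$, with $a=a_f(z_i)$ and $b=\mu_i[f]$.

\emph{Algorithm~\ref{alg:batch}.} Fix $t$, and condition on stage 1 and on the earlier rounds. The triples $(w_i,z_i,\mu_i)$ of round $t$ are then i.i.d. Let $\delta_t(f)$ be the conditional mean of $(a_f(z_i)-\mu_i[f])^2$, and let $\bar\ell=n^{-1}\sum_i\ell_i$. By Lemma~\ref{lem:loss},
\[
\E e^{-\lambda\ell_i(f)}\le\exp\big(-\lambda\big[\tfrac12\cL(f)-\tfrac32\delta_t(f)\big]\big).
\]
So \eqref{eq:max}, with $s=n\lambda$, gives
\[
\E\max_{f\in\F}\big[\tfrac12\cL(f)-\tfrac32\delta_t(f)-\bar\ell(f)\big]\le\frac{36\log|\F|}{n}.
\]
Also $\E\bar\ell(f_t)\le\E\bar\ell(f^\circ)\le\cL(f^\circ)$. Removing the conditioning,
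\[
\E\cL(f_t)\le2\cL(f^\circ)+\frac{72\log|\F|}{n}+3\,\E\delta_t(f_t).
\]
Under the same conditioning, $(Z',\hat\nu'_t)$ has the law of $(z_i,\mu_i)$ and is independent of $f_t$. Hence $\E\delta_t(f_t)=R_t$, and \eqref{eq:goal} follows.

\emph{Algorithm~\ref{alg:one}.} Let $S_i=\sum_{f\in\F}\exp(-\lambda\sum_{j\le i}\ell_j(f))$. By Lemma~\ref{lem:loss},
\[
\log\frac{S_i}{S_{i-1}}\le-\lambda\sum_f\pi_i(f)\big(\ell_i(f)-\lambda\ell_i(f)^2\big).
\]
Since $S_0=|\F|$ and $S_n\ge\exp(-\lambda\sum_i\ell_i(f^\circ))$, summing over $i$ gives
\[
\sum_{i=1}^n\sum_f\pi_i(f)\big(\ell_i(f)-\lambda\ell_i(f)^2\big)\le\sum_{i=1}^n\ell_i(f^\circ)+36\log|\F| .
\]
Take expectations, apply Lemma~\ref{lem:loss}, and use that $z_i$ is independent of $\pi_i$. This gives
\begin{equation}\label{eq:hedge}
\frac1n\sum_i\E\sum_f\pi_i(f)\cL(f)\le2\cL(f^\circ)+\frac{72\log|\F|}{n}
+\frac3n\sum_i\E\sum_f\pi_i(f)\big(a_f(z_i)-\mu_i[f]\big)^2 .
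\end{equation}
The left side equals $T^{-1}\sum_t\E\cL(f_t)$.

It remains to bound the last term. Let $\hat\nu_t$, $t\in\mathcal I_i$, come from the call at $z_i$. The law $\hat\nu_t$ is computed from $z_i$, the pairs $(f_s,\hat a_{f_s})_{s<t}$ and fresh randomness. Given $(\pi_i,z_i,\hat\nu_t)$, the draw $f_t$ therefore still has law $\pi_i$. By Jensen's inequality,
\[
\E\sum_f\pi_i(f)\big(a_f(z_i)-\mu_i[f]\big)^2
\le\frac1K\sum_{t\in\mathcal I_i}\E\big(a_{f_t}(z_i)-\hat\nu_t[f_t]\big)^2
=\frac1K\sum_{t\in\mathcal I_i}R_t .
\]
The equality holds because $z_i$, like $Z'$, is independent of $(f_s,\hat a_{f_s})_{s\le iK}$. Substituting in \eqref{eq:hedge} proves \eqref{eq:goal}.
\end{proof}

\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:iv}]
Let $r=\E[Y\mid Z]=\cT\fs$. Assumption~\ref{ass:iv} gives $\min_{g\in\G}\|r-g\|\le2\zeta$. By Lemma~\ref{lem:ls}, $\E\|\hat r-r\|^2\le12\zeta^2+128\log|\G|/n'$.

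Condition on $\hat r$. Then $a_f=\hat r-\cT f$, so $\min_\F\cL\le2\|\hat r-r\|^2+2\zeta^2$. Lemma~\ref{lem:ls} gives Assumption~\ref{ass:reg} with $\epsilon_1^2=3\zeta^2+128\log(|\F||\G|)/n$. Apply Theorem~\ref{thm:main} with $\bar P=P$ and $D(P)\le\log|\X|$, and add $1/n$ for the use of Proposition~\ref{prop:sample}. Because $\hat f\in\F$,
\[
\|\hat f-\fs\|^2\le\tau^2\|\cT\hat f-r\|^2\le2\tau^2\big(\cL(\hat f)+\|\hat r-r\|^2\big).
\]
Taking expectations completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pool}]
Fix $z$, and accept each pool point $w$ independently with probability $\beta^{-1}P(dw\mid z)/P(dw)$. The number $N$ of accepted points is binomial with parameters $(M,1/\beta)$, so $\E[1/(N+1)]\le\beta/M$. Let $\tilde P$ be their empirical law, or $\nu_1$ if $N=0$.

Given $N\ge1$, the accepted points are i.i.d.\ from $P(\cdot\mid z)$. Integrating Hoeffding's inequality with a union bound gives
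\[
\E\Big[\max_f\big(\tilde P[f]-a_f(z)\big)^2\,\Big|\,N\Big]\le\frac{2\log(2e|\F|)}{N}\le\frac{4\log(2e|\F|)}{N+1}.
\]
The final bound also holds for $N=0$.

Let $\bar P(\cdot\mid z)$ be the conditional mean of $\tilde P$ given the pool. It is supported on the pool, so $D(\bar P)\le\log M$. By Jensen's inequality, $\E A(\bar P)\le4\beta\log(2e|\F|)/M$. Apply Theorem~\ref{thm:main} conditionally on the pool.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rl}]
Take $Z=(s,a)$, $W=(r,s')$ and $\rho_Q=(1-\gamma)(r+\gamma V_Q(s')-Q(s,a))\in[-1,1]$. Then $\cL(Q)=(1-\gamma)^2\|Q-\cB Q\|^2$.

Fit $\hat g_Q\in\G$ to $r+\gamma V_Q(s')$ by least squares on $n$ transitions, and set $\hat a_Q=(1-\gamma)(\hat g_Q-Q)$. After rescaling, Lemma~\ref{lem:ls} gives $\epsilon_1^2=3(1-\gamma)^2\zeta^2+128\log(|\F||\G|)/n$.

Let $\nu_1$ be uniform on $\{0,1\}\times\mathcal S$. Let $\bar P$ be the conditional law of $W$ after $r$ is replaced by a Bernoulli variable of mean $r$. As $\rho_Q$ is affine in $r$, we have $A(\bar P)=0$, and $D(\bar P)\le\log(2|\mathcal S|)$. Apply Theorem~\ref{thm:main} and Proposition~\ref{prop:sample}, and divide by $(1-\gamma)^2$.
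\end{proof}

\section{Sampling by Minimization}\label{app:sample}

\begin{proof}[Proof of Proposition~\ref{prop:sample}]
The Vandermonde matrix of $k$ distinct integers is a nonsingular integer matrix. It defines a surjective homomorphism of the torus $(\mathbb R/\mathbb Z)^k$, and so preserves the uniform law. Hence the variables $U(s)$ are uniform and $k$-wise independent. The minimizer $\hat s$ also minimizes $V(s)=\log(1/U(s))/p(s)$, which is exponential with rate $p(s)$.

Fix $s$ and condition on $V(s)=v$. The events $\{V(s')\le v\}$, $s'\ne s$, are $(k-1)$-wise independent, and their probabilities sum to at most $v$. Let $\sigma_j$ be the sum of the probabilities of their $j$-fold intersections. For $j\le k-1$, it has the same value as under full independence, and $\sigma_j\le v^j/j!$.

By the Bonferroni inequalities, the probability that none of the events occurs is within $\sigma_{k-1}$ of $\sum_{j\le k-2}(-1)^j\sigma_j$. The same is true under full independence, where that probability is $e^{-v(1-p(s))}$. Therefore
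\[
\Pr(\hat s=s)\ge\int_0^{k/8}p(s)e^{-p(s)v}\Big(e^{-v(1-p(s))}-\frac{2v^{k-1}}{(k-1)!}\Big)dv
\ge p(s)\Big(1-e^{-k/8}-\frac{2(k/8)^k}{k!}\Big).
\]
Since $(k/8)^k/k!\le(e/8)^k\le e^{-k}$, we get $\Pr(\hat s=s)\ge(1-3e^{-k/8})p(s)$ for every $s$, which proves the claim.
\end{proof}

\section{Proofs of the Lower Bounds}\label{app:lower}

In both proofs $Y\equiv1/2$, $\F=\{f_1,\dots,f_N\}$ and $\fs=f_I$, where $I$ is uniform on $[N]$. The instrument class is $\G=\{g_0\}\cup\{g_i:i\in[N],\,i\ne I\}$, where $g_0\equiv1/2=\cT f_I$ and $g_i=\cT f_i$ for $i\ne I$. Oracles break ties in lexicographic order of indices.

We compare the real run of the method with a \emph{reference run}, in which a function $g_I$ is also available and which is independent of $I$. The two runs share the internal randomness of the method, and both are stopped at the budget. If the first minimizer in the reference run does not use $g_I$, it remains the first minimizer when $g_I$ is removed. We bound the error on average over a random problem, which gives the bound for some fixed problem.

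\begin{proof}[Proof of Theorem~\ref{thm:rounds}]
\emph{Construction.} Let $L=\lceil4T/d\rceil$ and $N=Ld$, so that $4T\le N\le5T<2^d$. Identify $i\in[N]$ with a pair $(j_i,l_i)\in[L]\times[d]$. Let $\X=[L]\times\{\pm1\}^d\times\{\pm1\}^d$. Choose distinct nonconstant parity functions $\omega_1,\dots,\omega_N$ on $\{\pm1\}^d$, and put
\[
f_i(j,u,v)=\frac12+\frac14\big(\mathbf 1\{j=j_i\}\,u_{l_i}+\kappa\,\omega_i(v)\big),\qquad
\kappa^2=\min\Big\{1,\frac{\tau^2-2}{2L}\Big\}.
\]
Under the uniform law on $\X$, any two of these functions have squared distance
\[
\Delta^2=\frac{1}{16}\Big(\frac2L+2\kappa^2\Big)\ge\frac1{80}\min\Big\{1,\frac{\tau^2d}{T}\Big\}.
\]

Let $M$ be large, and draw independent uniform signs $\chi_i(s)$ for $i\in[N]$ and $s\in[M]$. The instrument $Z=(j,s)$ is uniform on $[L]\times[M]$. The treatment is $X=(j,u,v)$, where $v$ is uniform and independent of everything else. We set $u_l=\chi_{(j,l)}(s)$, except that $u_l$ is a fresh uniform sign when $(j,l)=I$. Put $g_i(j,s)=\frac12+\frac14\mathbf 1\{j=j_i\}\chi_i(s)$.

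Then $\cT f_I=1/2$, and $\cT f_i=g_i$ for $i\ne I$. For $i\ne I$ we have $\|\cT(f_i-f_I)\|^2=1/(16L)$. Because of the fresh sign, $\|f_i-f_I\|^2=\Delta^2$. The ratio is $2+2\kappa^2L\le\tau^2$, so the problem is $(d,\tau)$-regular for every $\chi$ and $I$.

\emph{Coupling.} In the reference run, $u_l=\chi_{(j,l)}(s)$ without exception, and all $g_i$ are available. Choose $M$ so large that each of the following has probability at least $0.99$: the sampled values of $s$ are distinct; the real law of $X$ is at least half the uniform law. The second is possible by the law of large numbers.

The real problem does not involve $\chi_I$. When the sampled values of $s$ are distinct, we may therefore use $\chi_I(s)$ as the fresh signs, and the two runs receive the same data. They then have the same output unless the reference run returns the index $I$. This has probability at most $T/N\le1/4$.

Under the uniform law, the reference output is at distance less than $\Delta/2$ from at most one $f_i$. This index equals $I$ with probability at most $1/N\le1/4$. So with probability at least $0.48$, the real output has $\|\hat f-f_I\|^2\ge\Delta^2/8$.
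\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nosynth}]
\emph{Construction.} Let $N=2^d$, $|\X|=2N$ and $\Z=[N]$, and let $B\le\sqrt N/4$ bound the effort. Choose uniformly a map $\phi:\X\to\Z$ under which every $z$ has two preimages, called a pair. Let $X$ be uniform and $Z=\phi(X)$.

Draw independent uniform signs $\chi_i(z)$, and put $g_i=(1+\chi_i)/2$. For $i\ne I$, let $f_i=g_i\circ\phi$. On each pair, let $f_I$ take the values $0$ and $1$ in an independent, uniformly random order. Then $\cT f_I=1/2$. For $i\ne I$ we have $\cT f_i=g_i$, $\|f_i-f_I\|^2=1/2$ and $\|\cT(f_i-f_I)\|^2=1/4$. The problem is $(d,\sqrt2)$-regular.

\emph{Coupling.} In the reference run, $f_I=g_I\circ\phi$ and $g_I$ is available. Say that a treatment is \emph{touched} when it is observed, listed or evaluated.

In the real run, generate $f_I$ as it is needed. When a pair is first touched, at $x$, set $f_I(x)=g_I(\phi(x))$ and give the partner of $x$ the other value. At the end, complete $f_I$ on the untouched pairs with fresh randomness. This gives the correct law, since the real run makes no other use of $\chi_I$.

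The runs agree unless the reference run returns the index $I$, for either class, or touches both members of a pair. The first event has probability at most $B/N\le1/4$. For the second, condition on all the signs $\chi_i$, on the history, and on $\phi$ at the touched points. The values of $\phi$ at the untouched points remain exchangeable. A new point is therefore the partner of an earlier one with probability at most $B/(2N-B)\le B/N$. The second event thus has probability at most $B^2/N\le1/16$.

With probability at least $11/16$, neither event occurs. Then $f_I$ has not been returned, so $\hat f$ does not depend on the fresh values of $f_I$ on untouched pairs. These pairs have mass at least $3/4$, and at each of their points the expected squared error is at least $1/4$. Hence
\[
\E\|\hat f-\fs\|^2\ge\frac{11}{16}\cdot\frac34\cdot\frac14>\frac18 .\qedhere
\]
\end{proof}

\end{document}
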